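# Nonparametric Regression with Discrete Covariates and Missing Values: A Short Proof of Corrected Expansions

Claude

*Autonomous unpublished manuscript*

SUMMARY

Chen and Tang (2011) stated second order bias and variance expansions for two kernel regression estimators with mixed covariates and responses missing at random. We derive such expansions for both estimators at once, obtaining the variance from a single leave-one-out identity. The original statement is false as written: its second order variance coefficients and its remainders need correction, as we show by examples. We prove the corrected statement for the exact moments, under the original bandwidth conditions. It holds at interior points of a twice differentiable model with bounded conditional second moments, whose covariate density and propensity are bounded below. Kernels of unbounded support need a mild boundary condition.

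Keywords: Discrete kernel smoothing; Efron–Stein inequality; Imputation; Missing values; Nonparametric regression.

## 1 Introduction

Kernel smoothing of categorical variables goes back to Aitchison and Aitken (1976), and Racine and Li (2004) developed it for regression with mixed covariates. For continuous covariates, the effect of imputing missing responses was studied by Chu and Cheng (1995) and González-Manteiga and Pérez-González (2004). Chen and Tang (2011) joined these two lines. Their Theorem 1 says that imputation lowers the leading variance, and that discrete smoothing lowers the variance further at the second order.

Their argument linearizes each estimator as a ratio, and then expands the variances and covariances of the sums involved. One of these is a double sum with random denominators. The calculations are sketched, and moments are taken of an expansion with an $o_p(1)$ factor. For details they refer to Tang (2008), which we have not seen. We know of no other proof.

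Our argument computes no covariances. The variance of a symmetric statistic lies between the projection bound of Hájek (1968) and the bound of Efron and Stein (1981); see Bousquet and Houdré (2019) for refinements. Both bounds depend only on the change caused by adding one observation. Here that change has an exact formula, which shows that the two bounds agree to the required order. What remains is the Taylor expansion of an even function of the bandwidth. The mean is handled by conditioning and symmetry.

Other rigorous treatments of random denominators concern one-stage estimators. They include the moment expansions and bounds of Collomb (1977) and Doukhan and Lang (2009), and the leave-out calculations of Gjorgjevski (2023) for zero-one weights.

We do not prove the original statement verbatim, because it is false. Its bias terms, after a misprint is repaired, and its leading variances are right. Its second order variance terms omit the smoothing bias of the denominators, and its remainders are too small. We prove all four expansions with these points corrected, and recover both variance reductions. The conditions are the original ones together with some regularity left unstated there, namely an interior point, a smooth conditional variance and, for kernels of unbounded support, a boundary condition.

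Sections 2 and 3 define the estimators. Section 4 states the theorem, and Section 5 shows that the corrections are necessary. The assumptions and the proof are in the Appendix.

## 2 Kernel Regression with Mixed Covariates

Let $X=(X^c,X^u)$ have $d=d_c\ge1$ continuous and $d_u$ categorical components. The $j$th categorical component takes values in $\{0,\dots,c_j-1\}$, and a value of $X^u$ is called a cell. Write $f$ for the density of $X$, and put $m(x)=E(Y\mid X=x)$ and $\sigma^2(x)=\operatorname{var}(Y\mid X=x)$.

Given a kernel $K$ and bandwidths $h>0$ and $\lambda_j\in[c_j^{-1},1]$, let $K_h(u)=h^{-d}K(u/h)$ and
$$
k(t,y)=K_h(t^c-y^c)\prod_{j:\,t_j^u\ne y_j^u}\frac{1-\lambda_j}{(c_j-1)\lambda_j}.
$$
This is the usual mixed kernel divided by $\prod_j\lambda_j$, a factor that cancels from the estimators. Throughout,
$$
N=nh^d,\qquad \epsilon=\max_j(1-\lambda_j).
$$

## 3 Allowing for Missing Values

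Let $(X_i,Z_i,\delta_i,Y_i)$, $i\le n$, be independent and identically distributed. Here $Z_i$ is an auxiliary covariate, and $Y_i$ is observed when $\delta_i=1$. The model of Chen and Tang is
$$
P(\delta=1\mid X,Z,Y)=w(X,Z),\quad E(Y\mid X,Z)=m(X),\quad \operatorname{var}(Y\mid X,Z)=\sigma^2(X).\tag{3.1}
$$
It implies that $Y$ has mean $m(X)$ and variance $\sigma^2(X)$ given $(X,\delta)$, so $Z$ plays no further role. We write $g(x)=f(x)P(\delta=1\mid X=x)$ for their $\tilde w(x)$.

With the convention $0/0=0$, the complete case and imputation estimators are
$$
\hat m_c(x)=\frac{\sum_i k(x,X_i)\delta_iY_i}{\sum_i k(x,X_i)\delta_i},\qquad
\hat m_I(x)=\frac{\sum_i k(x,X_i)\{\delta_iY_i+(1-\delta_i)\hat m_c(X_i)\}}{\sum_i k(x,X_i)}.
$$

## 4 Main Results

Fix $x$. Functions of the covariate written without an argument are evaluated at $x$. The gradient $\nabla$, the Laplacian $\Delta$ and $\partial_u=u^T\nabla$ act on the continuous part.

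Let $\mathcal C$ be the set of cells that differ from $x^u$ in exactly one component. If $s^u\in\mathcal C$ differs in component $j$, put $\eta(s^u)=(1-\lambda_j)/(c_j-1)$. For $p=f$ or $p=g$, and with $\sigma_K^2$ as in C.1, define
$$
B_u(p)=\sum_{s^u\in\mathcal C}\eta(s^u)\frac{p(x^c,s^u)}{p(x)}\{m(x^c,s^u)-m(x)\},\qquad
B_c(p)=\frac{h^2\sigma_K^2}{2p}\{\Delta(mp)-m\Delta p\},
$$
$$
A_p=2\sum_{s^u\in\mathcal C}\eta(s^u)\frac{p(x^c,s^u)}{p(x)},\qquad \kappa_p=\sigma_K^2\frac{\Delta p}{p}.
$$
The bias terms are $b_{1,u}=B_u(g)$, $b_{1,c}=B_c(g)$ and
$$
b_{2,u}=B_u(f)+(1-g/f)b_{1,u},\qquad b_{2,c}=B_c(f)+(1-g/f)b_{1,c}.
$$

Let $K^{(2)}=K*K$, $R=\int K^2$, $R_2=\int KK^{(2)}$ and $R_3=\int (K^{(2)})^2$. Put $V_1^c=R\sigma^2/g$ and
$$
V_1^I=\frac{\sigma^2}{f^2}\Big\{Rg+2R_2(f-g)+R_3\frac{(f-g)^2}{g}\Big\},\qquad
V_2^I=\frac{\sigma^2}{f^2}\Big\{Rg+3R_2(f-g)+2R_3\frac{(f-g)^2}{g}\Big\}.
$$
Finally, for $q=0$ or $q=f-g$, let $r=q/g$, $\nu=\sigma^2g$ and $M=K+r(x)K^{(2)}$. With all kernels evaluated at $u$, set
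$$
\begin{aligned}
Q(q)=\frac1{(g+q)^2}\int\Big[&\tfrac12M^2\partial_u^2\nu+MK^{(2)}(\partial_u\nu)(\partial_ur)+\tfrac14\nu(K^{(2)}\partial_ur)^2+\nu K\,(K*M)\,\partial_u^2r\\
&+\{g(K+\tfrac12rK^{(2)})^2+qK^2\}(\partial_um)^2\Big]du,
\end{aligned}
$$
$$
V_2^c=Q(0)-\kappa_gV_1^c,\qquad V_3^I=Q(f-g)-\kappa_fV_1^I-\kappa_g(V_2^I-V_1^I).
$$

**Theorem 1** *Under conditions C.1–C.4 of the Appendix,*
$$
\begin{aligned}
E\{\hat m_c(x)\}&=m(x)+b_{1,u}+b_{1,c}+\omega_n+O\{(h^2+\epsilon)/N\},\\
N\operatorname{var}\{\hat m_c(x)\}&=V_1^c-A_gV_1^c+h^2V_2^c+\omega_n+O(1/N),\\
E\{\hat m_I(x)\}&=m(x)+b_{2,u}+b_{2,c}+\omega_n+O\{(h^2+\epsilon)/N\},\\
N\operatorname{var}\{\hat m_I(x)\}&=V_1^I-\{A_fV_1^I+A_g(V_2^I-V_1^I)\}+h^2V_3^I+\omega_n+O(1/N),
\end{aligned}
$$
*where each $\omega_n$ is $o(h^2)+O(\epsilon^2)$. If C.5 also holds, each $\omega_n$ is $O(h^4+\epsilon^2)$.*

Remark 1. Imputation reduces the leading variance. By Plancherel's theorem $\|K^{(2)}\|_2<\|K\|_2$. With $r=(f-g)/g$, this gives
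$$
V_1^I=\nu f^{-2}\|K+rK^{(2)}\|_2^2\le \nu f^{-2}(1+r)^2R=V_1^c .
$$
The inequality is strict when $\sigma^2(x)>0$ and $g(x)<f(x)$.

Remark 2. The terms due to discrete smoothing reduce both variances, since $A_f,A_g\ge0$ and $V_2^I\ge V_1^I$. The gain increases with the density of the neighbouring cells relative to the target cell.

Remark 3. The bias terms and $V_1^c,V_1^I,V_2^I$ are those of Chen and Tang, once "$=$" is read as "$\ne$" in the indicators defining their $\alpha$ and $\beta_\lambda$. Their statement differs from Theorem 1 in three ways.

(a) It has $A=2\sum_j(1-\lambda_j)$ in place of both $A_f$ and $A_g$. This is right when $f(x^c,\cdot)$ and $g(x^c,\cdot)$ are constant across cells, but not in general.

(b) Its formulas for $V_2^c$ and $V_3^I$ are different. In particular, they lack the terms in $\kappa_f$ and $\kappa_g$.

(c) Its remainders are $O(h^2\epsilon^2)$ for the means and $O(h^4+h^2\epsilon^2)$ for $N$ times the variances.

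Remark 4. Under C.1–C.4 the bias remainder is $o(h^2+\epsilon)$ for every admissible sequence of bandwidths. At the usual rates $h\asymp n^{-1/(4+d)}$ and $\epsilon\asymp h^2$, and under C.5, the variance remainder is $O(h^4/N)$. This is the order stated by Chen and Tang.

## 5 Examples

These examples satisfy the assumptions of Chen and Tang as well as C.1–C.4. They are not used in the proof.

Take $d=d_u=1$, $c_1=2$ and no missing values, so that the two estimators coincide. Let $X^c$ be independent of $X^u$, with $P(X^u=0)=1/4$. Take $x=(1/2,0)$ and $K(u)=\frac{35}{32}(1-u^2)_+^3$, for which $R=350/429$. Unless stated otherwise, $X^c$ is uniform on $(0,1)$, $m=0$, $\sigma=1$ and $h=n^{-1/5}$. The quantities $\theta$ and $\mathcal V$ are those of (A.2).

**The discrete coefficient.** Let $\epsilon=h^2$. Theorem 1 gives $N\operatorname{var}(\hat m_c)=4R(1-6h^2)+O(h^4)$. The original statement gives $4R(1-2h^2)+O(h^4)$.

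**The continuous coefficient.** Let $\epsilon=0$, and give $X^c$ a smooth positive density on $[0,1]$ with $f'(x)=0<f''(x)$. Put $S_2=\int u^2K^2$. Then $V_2^c=(S_2/2-\sigma_K^2R)f''/f^2$, which is negative because $S_2\le K(0)\sigma_K^2<2R\sigma_K^2$. The original formula gives $S_2f''/f>0$.

**The remainder $\epsilon^2$.** For $m(y)=y^u$ we have $\theta=3\epsilon/(1+2\epsilon)=3\epsilon-6\epsilon^2+O(\epsilon^3)$. For $m=0$,
$$
\mathcal V=4R\frac{(1-\epsilon)^2+3\epsilon^2}{(1+2\epsilon)^2}=4R\{1-6\epsilon+24\epsilon^2+O(\epsilon^3)\}.
$$
With $\epsilon=h$, both $\epsilon^2$ terms exceed the original remainders.

**Smoothness.** Let $\epsilon=0$. If $m(y)=|y^c-1/2|^3$, then $\theta=h^3\int|u|^3K$. If $m=0$ and $\sigma^2(y)=1+|y^c-1/2|^3$, then $\mathcal V=4R+4h^3\int|u|^3K^2$. So two derivatives do not give a remainder $O(h^4)$.

**The remainder $1/N$.** Let $\epsilon=0$, $h=n^{-1/2}$ and $k_1=k(x,X_1)$. By Step 1 of the proof, and in its notation, $N\operatorname{var}(\hat m_c)$ equals $hE\{k_1^2\phi(\hat F)^2\}$ up to a negligible error. Given $X_1$, the variable $\hat F-1/4$ has mean $(k_1-1/4)/n$, variance $\{R+o(1)\}/(4N)$ and fourth moment $O(N^{-2})$. Expanding $\phi^2$ about $1/4$ gives
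$$
N\operatorname{var}(\hat m_c)=4R+16\Big(3R^2-2\int K^3\Big)N^{-1}+o(N^{-1}).
$$
The coefficient of $N^{-1}=h$ is positive, because $3R>2K(0)$.

## Appendix: Technical Details

### Technical Assumptions

Let $\mathcal X=\mathcal X^c\times\mathcal X^u$ be the support of $X$, where $\mathcal X^u$ is the set of all cells.

C.1 $K$ is a bounded, even probability density with $\int uu^TK(u)\,du=\sigma_K^2I_d$ finite. Also $h\to0$, $\epsilon\to0$ and $N/\log n\to\infty$.

C.2 Model (3.1) holds, and $w$ is bounded away from zero.

C.3 On $\mathcal X$, the functions $f,m,\sigma^2$ are bounded and $f$ is bounded away from zero. The point $x^c$ is interior to $\mathcal X^c$. In every cell, $f,g,m,\sigma^2$ are twice continuously differentiable near $x^c$.

C.4 There is $c_0>0$ such that $\int_{\mathcal X^c}K_h(t-y)\,dy\ge c_0$ for all small $h$ and all $t\in\mathcal X^c$ with $K_h(x^c-t)>0$.

C.5 (Only for the sharper remainder.) C.3 holds with four derivatives, and $\int|u|^4K<\infty$.

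Chen and Tang do not list the interior point condition or the regularity of $g$ and $\sigma^2$, but their formulas presuppose them. They also omit C.4, which keeps the denominators of the imputed values away from zero. It is automatic for compactly supported $K$. It also holds when $\mathcal X^c$ is a convex body and $K$ is radial or bounded below near the origin. We do not need their assumption that $K$ is differentiable.

### Proof of Theorem 1

We treat the two estimators together. Put $\gamma_i=0$ and $q=0$ for $\hat m_c$. Put $\gamma_i=1-\delta_i$ and $q=f-g$ for $\hat m_I$. In both cases let $p=g+q$ and $W_i=(X_i,\delta_i,Y_i)$. The estimator is then
$$
\hat m=\frac1{n\hat F}\sum_ik(x,X_i)\{\delta_iY_i+\gamma_i\hat m_c(X_i)\},\qquad
\hat F=\frac1n\sum_ik(x,X_i)(\delta_i+\gamma_i).
$$
Let $\hat G(t)=n^{-1}\sum_ik(t,X_i)\delta_i$. A prime on a statistic means that $W_1$ is omitted from all sums, the factor $1/n$ being kept. A double prime means that $W_1$ and $W_2$ are omitted.

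Integrals over covariate values include a sum over cells, and $f,g,m,\sigma^2$ are set to zero outside $\mathcal X$. Constants $C$ depend neither on $n$ nor on any conditioning values. Note that $k\le Ch^{-d}$ and $\int k(t,y)\,dy\le C$.

The population versions of our statistics are $F=E\hat F$, $G(t)=E\hat G(t)$,
$$
\mu(t)=\frac1{G(t)}\int k(t,y)(gm)(y)\,dy,\qquad \theta=\frac1F\int k(x,t)(gm+q\mu)(t)\,dt .
$$
Call $t\in\mathcal X$ *relevant* if $k(x,t)>0$. By C.2–C.4 there is $c>0$ such that, for large $n$, $F\ge2c$ and $G(t)\ge2c$ at all relevant $t$. Define
$$
\psi(W)=\frac1F\Big[k(x,X)\{\delta(Y-\theta)+\gamma(\mu(X)-\theta)\}+\delta\int k(x,t)k(t,X)\frac{q(t)}{G(t)}\{Y-\mu(t)\}\,dt\Big].\tag{A.1}
$$
The definitions of $\theta$ and $\mu$ give $E\psi=0$. With $\mathcal V=h^dE\psi^2$, Steps 1–3 prove
$$
N\operatorname{var}(\hat m)=\mathcal V+O(1/N),\qquad E\hat m=\theta+O\{(h^2+\epsilon)/N\}.\tag{A.2}
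$$
Step 4 expands $\theta$ and $\mathcal V$.

We use two lemmas. The first consists of the Hájek and Efron–Stein bounds, with the standard martingale proof (see Boucheron, Lugosi and Massart, 2013, Section 3.1).

**Lemma 1** *Let $T$ be a symmetric function of $W_1,\dots,W_n$ and $T'$ a function of $W_2,\dots,W_n$, both square integrable. Then $D=n(T-T')$ satisfies*
$$
\operatorname{var}\{E(D\mid W_1)\}\le n\operatorname{var}(T)\le\operatorname{var}(D).
$$

*Proof.* Let $d_i=E(T\mid W_1,\dots,W_i)-E(T\mid W_1,\dots,W_{i-1})$, and let $E_i$ integrate out $W_i$. Then $E(d_i\mid W_i)=E(T\mid W_i)-ET$ and $d_i=E(T-E_iT\mid W_1,\dots,W_i)$. Jensen's inequality and symmetry give
$$
\operatorname{var}\{E(T\mid W_1)\}\le Ed_i^2\le E(T-E_1T)^2 .
$$
The left side equals $n^{-2}\operatorname{var}\{E(D\mid W_1)\}$. The right side equals $n^{-2}E(D-E_1D)^2\le n^{-2}\operatorname{var}(D)$. Sum over $i$. ∎

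The second lemma gives the rules for replacing sample averages by their expectations. For nonrandom $u$ and $s\ge0$, write $U\approx_s u$ if
$$
|u|\le Cs,\qquad |EU-u|\le Cs/N,\qquad E(U-u)^2\le Cs^2/N .
$$
Such relations can be added, or multiplied by nonrandom numbers, with the corresponding change in the scale $s$. Fix a smooth function $\phi$ on $[0,\infty)$ with $\phi(z)=1/z$ for $z\ge c$.

**Lemma 2** *Let $I\subset\{1,\dots,n\}$ omit a bounded number of indices, and condition on the omitted observations. For $i\in I$ let $a_i=a(W_i)\in[0,Ch^{-d}]$ have mean $\bar a\le C$. Put $\hat a=n^{-1}\sum_{I}a_i+e$, where $e\in[0,C/N]$ is nonrandom.*

*(i) If $U\approx_su$, then $\phi(\hat a)U\approx_s\phi(\bar a)u$.*

*(ii) Suppose that, given $W_i$ with $a_i>0$, we have $U_i\approx_{s_i}u_i$, where $u_i=u(W_i)$ and $s_i=s(W_i)$. Then*
$$
\phi(\hat a)\frac1n\sum_Ia_iU_i\approx_S\phi(\bar a)E(a_iu_i),\qquad S^2=E(a_is_i^2).
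$$

*Proof.* (i) We have $E\hat a=\bar a+O(1/N)$ and $\operatorname{var}(\hat a)\le Ea_i^2/n\le C/N$. By Taylor's theorem, the bounded variable $\xi=\phi(\hat a)-\phi(\bar a)$ satisfies $|E\xi|+E\xi^2\le C/N$. Now
$$
\phi(\hat a)U-\phi(\bar a)u=\phi(\bar a)(U-u)+u\xi+\xi(U-u).
$$
Each term has mean square $O(s^2/N)$. Each has mean $O(s/N)$, the last by the Cauchy–Schwarz inequality.

(ii) Apply (i) given $W_i$, moving $a_i/n$ into $e$. This gives $E\{\phi(\hat a)U_i\mid W_i\}=\phi(\bar a)u_i+O(s_i/N)$. Since $E(a_is_i)\le CS$, the first two requirements follow.

For the mean square, write $U_i=u_i+(U_i-u_i)$. The average $n^{-1}\sum_Ia_iu_i$ has variance at most $CS^2/N$, so it is $\approx_SE(a_iu_i)$ and (i) applies to it. The other part satisfies
$$
\Big\{\phi(\hat a)\frac1n\sum_Ia_i(U_i-u_i)\Big\}^2\le\hat a\,\phi(\hat a)^2\,\frac1n\sum_Ia_i(U_i-u_i)^2 .
$$
This has mean $O(S^2/N)$, because $z\phi(z)^2$ is bounded. ∎

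**Step 1. Small denominators.** Let $\Omega$ be the event that $\hat F'\ge c$ and that $\hat G'(X_i)\ge c$ for every relevant $X_i$. The unprimed denominators are at least as large.

Chernoff's bound says that a sum $\Sigma$ of independent variables in $[0,C]$ satisfies $P(\Sigma\le\frac23E\Sigma)\le\exp\{-E\Sigma/(18C)\}$. Apply it to $N\hat F'$ and, given $W_i$, to $N\hat G'(X_i)$. We get $P(\Omega^c)\le(n+1)e^{-N/C}$, which by C.1 decays faster than any power of $n$.

The statistics compared below are affine in the $Y_i$. Their coefficients are bounded by a fixed power of $n$ and, like $\Omega$, depend only on the $(X_i,\delta_i)$. If two of them agree on $\Omega$, their $L^2$ distance therefore decays faster than any power of $n$. Such errors are negligible in (A.2), since $h\ge1/n$ eventually. So in any identity valid on $\Omega$ we may replace the reciprocal of each random denominator by $\phi$ of that denominator.

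**Step 2. The variance.** On $\Omega$, adding $W_1$ changes the complete case estimator at a relevant $t$ by
$$
\hat m_c(t)-\hat m_c'(t)=\frac{\delta_1k(t,X_1)\{Y_1-\hat m_c'(t)\}}{n\hat G(t)} .
$$
Subtract $n\hat F\hat m'$ from the numerator of $\hat m$ and use $\gamma_1\delta_1=0$. This shows that $D=n(\hat m-\hat m')$ equals
$$
\frac1{\hat F}\Big[k(x,X_1)\{\delta_1(Y_1-\hat m')+\gamma_1(\hat m_c'(X_1)-\hat m')\}
+\frac{\delta_1}n\sum_{i\ge2}\gamma_ik(x,X_i)k(X_i,X_1)\frac{Y_1-\hat m_c'(X_i)}{\hat G(X_i)}\Big].\tag{A.3}
$$
This is the sample version of (A.1). Insert $\phi$ for all reciprocals, including those inside $\hat m'$ and $\hat m_c'$. Condition on $W_1$ and apply Lemma 2 from the inside out.

1. Take $a_j=k(t,X_j)\delta_j$, $U_j=u_j=Y_j$ and $s_j=|Y_j|$. Part (ii) gives $\hat m_c'(t)\approx_1\mu(t)$ at relevant $t$. The same holds at $t=X_i$, given $W_i$ with $\gamma_i=1$.

2. From now on take $a_i=k(x,X_i)(\delta_i+\gamma_i)$. Part (ii), with $U_i=\delta_iY_i+\gamma_i\hat m_c'(X_i)$ and $s_i=1+|Y_i|$, gives $\hat m'\approx_1\theta$. By (i), the first term of (A.3) matches that of (A.1) at scale $k(x,X_1)(1+|Y_1|)$.

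3. For the second term take
$$
U_i=\delta_1\gamma_ik(X_i,X_1)\phi(\hat G(X_i))\{Y_1-\hat m_c'(X_i)\},\qquad s_i=k(X_i,X_1)(1+|Y_1|).
$$
Item 1 and part (i) verify the hypothesis of (ii), which yields the second term of (A.1).

Thus, given $W_1$,
$$
D\approx_s\psi(W_1),\qquad s^2=(1+Y_1^2)\Big\{k(x,X_1)^2+\int k(x,t)k(t,X_1)^2dt\Big\},
$$
and $Es^2\le Ch^{-d}$. In particular $|\psi|\le Cs$, $E(D\mid W_1)=\psi+O(s/N)$ and $\operatorname{var}(D\mid W_1)\le Cs^2/N$. Both bounds in Lemma 1 therefore equal $E\psi^2+O(h^{-d}/N)$. This proves the first half of (A.2).

**Step 3. The mean.** The argument of item 2 already gives $E\hat m=\theta+O(1/N)$, which is enough at the rates of Remark 4. The additional factor $h^2+\epsilon$ comes from symmetry.

Conditioning on all the $(X_i,\delta_i)$ replaces $Y_i$ by $m(X_i)$. Write each imputed value as $m(X_i)$ plus a weighted average of the differences $m(X_j)-m(X_i)$. Then condition on the one or two observations that index each summand. Up to a negligible error,
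$$
\begin{aligned}
E\hat m-m(x)={}&\int k(x,y)p(y)\{m(y)-m(x)\}\rho(y)\,dy\\
&+\iint k(x,t)k(t,y)q(t)g(y)\{m(y)-m(t)\}\rho(t,y)\,dy\,dt .
\end{aligned}\tag{A.4}
$$
Here $\rho(y)=E\phi\{\hat F'+k(x,y)/n\}$ and $\rho(t,y)=(1-1/n)E\Phi(\zeta_t+e_{t,y})$, where
$$
\Phi(z_1,z_2)=\phi(z_1)\phi(z_2),\quad \zeta_t=(\hat F'',\hat G''(t)),\quad e_{t,y}=n^{-1}\big(k(x,t)+k(x,y),\,k(t,y)\big).
$$
The same expression with weights $\phi(F)$ and $\Phi(F,G(t))$ equals $\theta-m(x)$. Hence $E\hat m-\theta$ is the right side of (A.4) with the weights
$$
\pi(y)=\rho(y)-\phi(F),\qquad \pi(t,y)=\rho(t,y)-\Phi(F,G(t)).
$$
By Lemma 2(i), these are $O(1/N)$ uniformly.

Cells other than $x^u$ contribute $O(\epsilon/N)$. Within the cell $x^u$, identify points with their continuous parts. Replace $p(y)\{m(y)-m(x)\}$ by $p\,\nabla m^T(y-x)$, and $q(t)g(y)\{m(y)-m(t)\}$ by $qg\,\nabla m^T(y-t)$. By C.3 the errors are $O(|y-x|^2)$ and $O(|t-x|^2+|y-x|^2)$ on the whole space, so they contribute $O(h^2/N)$.

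The first integral now vanishes, since $k(x,y)\pi(y)$ is even in $y-x$. In the second, $\int k(t,y)(y-t)\,dy=0$, so we may subtract any bounded function of $t$ from $\pi(t,y)$. It remains to bound
$$
J=\iint k(x,t)k(t,y)(y-t)\,EH_{t,y}(\zeta_t)\,dy\,dt,\qquad H_{t,y}(\zeta)=\Phi(\zeta+e_{t,y})-\Phi(\zeta).
$$
The function $H_{t,y}$ has Lipschitz constant $O(1/N)$.

Let $z^*=(2x^c-z^c,z^u)$. Then $\zeta_{t^*}$ is $\zeta_t$ computed from the reflected covariates $X_i^*$. The densities of $(X,\delta)$ and $(X^*,\delta)$ differ at $z$ by at most $C|z^c-x^c|$. An observation at $z$ moves $\zeta_t$ by at most $\{k(x,z)+k(t,z)\}/n$. Changing the law of one observation at a time, as in Lindeberg (1922), gives
$$
|EH_{t,y}(\zeta_t)-EH_{t,y}(\zeta_{t^*})|\le\frac CN\int\{k(x,z)+k(t,z)\}|z^c-x^c|\,dz\le\frac{C(h+|t-x|)}N .
$$
The substitution $(t,y)\mapsto(t^*,y^*)$ preserves the kernels and $H_{t,y}$, and reverses the sign of $y-t$. Averaging the two forms of $J$ gives $J=O(h^2/N)$. This completes the proof of (A.2).

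**Step 4. Expansion of $\theta$ and $\mathcal V$.** The definitions give
$$
\theta-m(x)=\frac1F\int k(x,t)\big[p(t)\{m(t)-m(x)\}+q(t)\{\mu(t)-m(t)\}\big]dt,\tag{A.5}
$$
$$
\mathcal V=\frac{h^d}{F^2}\int\big[\nu(y)\ell(y)^2+g(y)\chi(y)^2+q(y)k(x,y)^2\{\mu(y)-\theta\}^2\big]dy .\tag{A.6}
$$
For (A.6) we used $F\psi=\ell(X)\{Y-m(X)\}+\chi(X)$ on $\{\delta=1\}$, where
$$
\begin{aligned}
\ell(y)&=k(x,y)+\int k(x,t)k(t,y)\frac{q(t)}{G(t)}\,dt,\\
\chi(y)&=k(x,y)\{m(y)-\theta\}+\int k(x,t)k(t,y)\frac{q(t)}{G(t)}\{m(y)-\mu(t)\}\,dt .
\end{aligned}
$$

Substitute $y^c=x^c+hu$ and $t^c=x^c+hv$, and rescale the integrals defining $F$, $G$ and $\mu$ likewise. Then $h$ occurs only in the arguments of $g,q,m,\sigma^2$. All the integrands are bounded, and the integrating measures have densities
$$
K(u),\qquad K(u)^2,\qquad K(u)K(v)K(u-v),\qquad K(v)K(u-v)K(v')K(u-v').
$$
Let $j=2$, or $j=4$ under C.5. Since $K$ is bounded, these measures have finite $j$th moments. Their mass at distance at least a constant times $1/h$ from the origin is therefore $o(h^j)$.

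It follows that values of $g,q,m,\sigma^2$ outside a fixed neighbourhood of $x^c$ affect $F$, and $G(t)$ and $\mu(t)$ for $t^c$ in a smaller neighbourhood, by $o(h^j)$. They then affect $\theta$ and $\mathcal V$ by $o(h^j)$ as well. Using a smooth cut-off, we may assume that the four functions have bounded continuous derivatives up to order $j$ on all of $\mathbb R^d$, with $g$ bounded away from zero.

By dominated convergence, the rescaled formulas now define $C^j$ functions of $(h,\vec\lambda)$ near $(0,\vec1)$, which may be differentiated under the integral sign. They are even in $h$, as one sees by reversing the signs of all integration variables. Hence, for $\Theta=\theta$ or $\mathcal V$,
$$
\Theta(h,\vec\lambda)=\Theta(0,\vec\lambda)+\tfrac12h^2\,\frac{\partial^2\Theta}{\partial h^2}(0,\vec1)+\omega_n .
$$
So the discrete and continuous effects can be computed separately. In both, the denominators enter through
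$$
\Gamma(a,b)=\frac{\nu}{p^2(1+a/2)^2}\int\Big(K+\frac{rK^{(2)}}{1+b/2}\Big)^2
=V_1-aV_1-bV_*+O(a^2+b^2).
$$
Here $V_1=\nu p^{-2}(R+2rR_2+r^2R_3)$ and $V_*=\nu p^{-2}(rR_2+r^2R_3)$.

*The case $h=0$.* The discrete factor of $k$ is $1$ within a cell, $\eta+O(\epsilon^2)$ between neighbouring cells, and $O(\epsilon^2)$ otherwise. Up to $O(\epsilon^2)$, therefore,
$$
F=p(1+A_p/2),\qquad G(x)=g(1+A_g/2),\qquad \mu(x)-m(x)=B_u(g).
$$
By (A.5), $\theta-m(x)=B_u(p)+(q/p)B_u(g)+O(\epsilon^2)$.

In (A.6), every squared quantity is $O(\epsilon)h^{-d}(K+K^{(2)})$, except for $\ell$ in the cell $x^u$. There $h^d\ell=K+\{q/G(x)+O(\epsilon^2)\}K^{(2)}$. Hence $\mathcal V=\Gamma(A_p,A_g)+O(\epsilon^2)$.

*The case $\vec\lambda=\vec1$.* Only the cell $x^u$ contributes, and we need only the Taylor coefficients in $h$ for fixed $u$ and $v$. Up to $o(h^2)$,
$$
F=p(1+h^2\kappa_p/2),\qquad G(t)=g(t)(1+h^2\kappa_g/2),\qquad \mu(t)-m(t)=B_c(g).
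$$
By (A.5), the $h^2$ term of $\theta$ is $B_c(p)+(q/p)B_c(g)$.

The substitution $v\mapsto u-v$ shows that $\int vK(v)K(u-v)\,dv=\frac12uK^{(2)}(u)$. Consequently,
$$
\begin{aligned}
h^d\ell(y)&=K+\frac{rK^{(2)}}{1+h^2\kappa_g/2}+\frac h2K^{(2)}\partial_ur+\frac{h^2}2\int K(v)K(u-v)\,\partial_v^2r\,dv+o(h^2),\\
h^d\chi(y)&=h(K+\tfrac12rK^{(2)})\,\partial_um+o(h),\\
\mu(y)-\theta&=h\,\partial_um+o(h).
\end{aligned}
$$
Insert these in (A.6), with $\nu(y)=\nu+h\partial_u\nu+\frac12h^2\partial_u^2\nu+o(h^2)$. The first two terms of $h^d\ell$, paired with the constant $\nu$, give $\Gamma(h^2\kappa_p,h^2\kappa_g)$. The other $h^2$ terms of $\nu\ell^2$ give the first line of $Q(q)$. The last two terms of (A.6) give its second line.

Adding the two cases, we obtain
$$
\begin{aligned}
\theta&=m(x)+B_u(p)+B_c(p)+(q/p)\{B_u(g)+B_c(g)\}+\omega_n,\\
\mathcal V&=V_1-(A_p+h^2\kappa_p)V_1-(A_g+h^2\kappa_g)V_*+h^2Q(q)+\omega_n .
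\end{aligned}
$$
For $\hat m_c$ we have $(p,V_1,V_*)=(g,V_1^c,0)$. For $\hat m_I$ we have $(p,V_1,V_*)=(f,V_1^I,V_2^I-V_1^I)$. Together with (A.2), this proves Theorem 1. ∎
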